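# A SIMPLER PROOF OF THE GREEDY GUARANTEE FOR SPARSE PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy selection of $k$ long-only assets attains a $1-e^{-\gamma_{2k}}$ fraction of the optimal squared Sharpe ratio, where $\gamma_{2k}$ is a sparse eigenvalue of the correlation matrix. Residual scores also bound the optimality gap of any set of at most $k$ assets. Existing proofs estimate the gain from one asset and the gain from many assets separately, and they handle nonnegativity through the Karush–Kuhn–Tucker (KKT) conditions. We obtain both conclusions, with the same constants, from one comparison. Move each coordinate separately a fraction $\gamma_{2k}$ of the way toward the optimum, and add the resulting gains. The proof takes two paragraphs and uses no first-order optimality conditions. It also extends to position limits, separable convex costs, and inexact allocations.

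## 1 INTRODUCTION

Long-only sparse selection chooses at most $k$ of $N$ assets, with $1\le k\le N$, and gives them nonnegative weights. For a correlation matrix $C\succ0$, so that $C_{ii}=1$, and a standardized signal $\zeta\in\mathbb R^N$, the problem is

$$
f(u)=2\zeta^\top u-u^\top Cu,\qquad
\Phi(A)=\max_{u\ge \mathbf 0,\ \operatorname{supp}(u)\subseteq A}f(u),\qquad
A^*\in\arg\max_{|A|\le k}\Phi(A). \tag{1}
$$

When $A$ supports a portfolio with positive expected return, $\Phi(A)$ is the square of its best Sharpe ratio.

Greedy guarantees were first established for weights of either sign. Das & Kempe (2011) related the performance of orthogonal matching pursuit to sparse eigenvalues, and Elenberg et al. (2018) improved the exponent. Gurumoorthy et al. (2019) proved the corresponding guarantee for nonnegative weights in prototype selection, where the objective has the form (1). Gurumoorthy & Dhurandhar (2018) state the underlying residual estimates as separate lemmas.

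The main approximation result of Anonymous (2026), its Theorem 3.1, pairs the greedy guarantee with a computable upper bound on $\Phi(A^*)$. Its proof is the shortest earlier proof of this pair known to us. We remove two sources of work from that argument. The first is the analysis of residual signs on the selected assets. The second is a separate optimization to bound the gain from adding many assets.

Our tool comes from coordinate descent. Richtárik & Takáč (2014) sum single-coordinate gains and compare them with a damped step toward the optimum, and Karimi et al. (2016) express a related comparison as a proximal Polyak–Łojasiewicz inequality. Coordinate moves toward a sparse competitor also appear in unconstrained greedy analyses (Shalev-Shwartz et al., 2010; Jalali et al., 2011), which dispose of the selected coordinates by stationarity. The closing recursion is that of Nemhauser et al. (1978). None of these devices is new here.

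Our contributions are as follows.

- We prove both parts of Theorem 3.1 of Anonymous (2026) by applying the same damped move to selected and unselected assets. The proof relies on no cited result.
- We show that one further use of convexity covers position limits and nonsmooth separable costs, and that the upper bound has a version for inexact allocations.

## 2 GREEDY SELECTION FOR SPARSE PORTFOLIO OPTIMIZATION

### 2.1 The selection rule

Let $u^A$ attain $\Phi(A)$. It exists and is unique because $C\succ0$. Define the residual and the scores

$$
\alpha^A=\zeta-Cu^A,\qquad r_i(A)=\max\{\alpha_i^A,0\}^2\,\mathbf 1\{i\notin A\}, \tag{2}
$$

and write $r_{(1)}(A)\ge r_{(2)}(A)\ge\cdots$ for the sorted scores. From $A_0=\emptyset$, the greedy rule forms $A_{j+1}$ by adding an unused index with the largest positive residual, or equivalently the largest score. Ties are broken arbitrarily. The rule returns its current set $A_g$ after $k$ additions, or sooner if every score is zero.

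The restricted curvature is

$$
\gamma_{2k}=\min_{1\le|U|\le2k}\lambda_{\min}(C_{UU}). \tag{3}
$$

Thus $h^\top Ch\ge\gamma_{2k}\|h\|_2^2$ whenever $h$ has at most $2k$ nonzero entries. Positive definiteness gives $\gamma_{2k}>0$, and a singleton $U$ gives $\gamma_{2k}\le1$.

For any $u,h\in\mathbb R^N$ and $\alpha=\zeta-Cu$, expanding the quadratic yields

$$
f(u+h)-f(u)=2\alpha^\top h-h^\top Ch. \tag{4}
$$

Taking $h=te_i$ identifies each score as the best gain along one unselected coordinate:

$$
\max_{t\ge0}\{f(u^A+te_i)-f(u^A)\}=\max_{t\ge0}\{2\alpha_i^At-t^2\}=r_i(A),\qquad i\notin A. \tag{5}
$$

### 2.2 Structure of the existing argument

**Two estimates.** The existing proof establishes

$$
\Phi(A\cup\{i\})-\Phi(A)\ge r_i(A),\qquad
\Phi(A\cup B)-\Phi(A)\le\frac1{\gamma_{2k}}\sum_{i\in B}r_i(A) \tag{6}
$$

for $|A\cup B|\le2k$. These are the quadratic cases of Lemmas 5.1 and 5.2 of Gurumoorthy & Dhurandhar (2018). The first follows from (5). The second introduces the optimizer on $A\cup B$, discards unfavorable terms, and completes another square.

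**Residual signs.** With weights of either sign, the residual vanishes on $A$. With nonnegative weights, a selected asset can have zero weight and a negative residual. The existing proof therefore uses the KKT conditions to distinguish positive weights from zero weights and to sign their contributions. It uses them again to justify early stopping.

## 3 PROPOSED ARGUMENT

We compare objective values at feasible points, which avoids both the second optimization and the sign analysis of Section 2.2. Appendix A contains the full proofs.

### 3.1 Damped coordinate moves

Let $u$ and $v$ each have at most $k$ nonzero entries, put $h=v-u$, and take $0<\gamma\le\gamma_{2k}$. Moving only coordinate $i$ a fraction $\gamma$ of the way toward $v$ gains $2\gamma\alpha_ih_i-\gamma^2h_i^2$. Summing over $i$ and comparing with (4) gives

$$
\gamma\{f(v)-f(u)\}\le\sum_{i=1}^N\{f(u+\gamma h_ie_i)-f(u)\}. \tag{7}
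$$

Now take $u=u^A$ and $v=u^{A^*}$. A move inside $A$ cannot gain, because $u$ is already optimal there. A move outside $A$ gains at most its score. These observations lead to the following theorem.

**Theorem 3.1** (Greedy guarantee and residual bound; Anonymous, 2026, Theorem 3.1)**.** *Let $C\succ0$ have unit diagonal and let $\zeta\in\mathbb R^N$. The greedy set satisfies*

$$
\Phi(A_g)\ge(1-e^{-\gamma_{2k}})\,\Phi(A^*). \tag{8}
$$

*Moreover, every set $A$ with $|A|\le k$ and every $0<\gamma\le\gamma_{2k}$ satisfy*

$$
\Phi(A^*)\le\Phi(A)+\frac1\gamma\sum_{\ell=1}^k r_{(\ell)}(A). \tag{9}
$$

Inequalities (8) and (9) are (13) and (14) of the source, with no added hypothesis. The curvature serves as the step length, so the factor $1/\gamma$ in (9) arises by division alone.

### 3.2 Position limits, costs, and inexact allocations

The argument needs only that a coordinate can move partway between two feasible values. It therefore applies beyond the nonnegative orthant. Let each $p_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $p_i(0)=0$. Define

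$$
F(u)=f(u)-\sum_ip_i(u_i),\qquad
\Psi(A)=\max_{\operatorname{supp}(u)\subseteq A}F(u),\qquad
\rho_i(u)=\max_{t\in\mathbb R}\{F(u+te_i)-F(u)\}, \tag{10}
$$

where $\rho_i(u)$ is defined when $F(u)$ is finite. Write $\Psi^*=\max_{|A|\le k}\Psi(A)$.

**Theorem 3.2** (Separable costs and inexact allocations)**.** *If $\operatorname{supp}(u)\subseteq A$, $|A|\le k$, $F(u)$ is finite, and $0<\gamma\le\gamma_{2k}$, then*

$$
\Psi^*\le F(u)+\frac1\gamma\Big\{\sum_{i\in A}\rho_i(u)+\max_{B\cap A=\emptyset,\ |B|\le k}\ \sum_{i\in B}\rho_i(u)\Big\}. \tag{11}
$$

*If the greedy rule uses the scores $\rho_i$ at the exact maximizer of $F$ on each current set, then $\Psi(A_g)\ge(1-e^{-\gamma_{2k}})\Psi^*$.*

For example, setting $p_i(t)=c_it$ on $[0,b_i]$ and $+\infty$ elsewhere imposes a proportional cost and a position limit. The first sum in (11) accounts for an inexact allocation and vanishes at an exact one. Costs and limits here act on the positions $u$ before budget normalization, so $\Psi$ need not be a squared Sharpe ratio.

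## 4 COMPARISON

Both proofs use the expansion (4), the coordinate gain (5), the definition of $\gamma_{2k}$, and a geometric recursion. Table 1 lists what each requires beyond these shared steps.

Table 1: Remaining steps in the two proofs of Theorem 3.1.

| Step | Anonymous (2026), Appendix C.2 | This paper, Appendix A.1 |
|---|---|---|
| Selected assets | KKT conditions for positive and zero weights | A feasible point cannot exceed the maximum |
| Unselected assets | Discard negative residuals and complete a second square | Reuse (5) |
| Comparison point | Optimizer on $A\cup A^*$, then monotonicity | $u^{A^*}$ itself |
| Two conclusions | Apply the upper estimate to each | Deduce (8) from (9) |
| Early stopping | KKT sufficiency on the full orthant | A step with zero gain |

The last three rows are economies that could also be made within the existing proof. Even after those changes, it would need a first-order optimality condition and a second scalar maximization. The damped move removes both. This is also why Theorem 3.2 requires no subgradients and no additional boundary cases.

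## 5 CONCLUSION

One sum of damped coordinate gains proves the residual bound for long-only sparse selection, and the greedy guarantee follows from that bound. The earlier proof was already short, and our contribution is to reduce the ingredients it needs. The approximation factor is unchanged. The argument depends on separable constraints and does not cover constraints that couple assets, such as sector limits.

## AI USE STATEMENT

A large language model developed the argument and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No claim relies on computation. Problem (1), Section 2.1, and Appendix A.1 together form a self-contained proof of Theorem 3.1.

## A PROOFS

### A.1 Proof of Theorem 3.1

*Proof.* Put $u=u^A$, $\alpha=\alpha^A$, $v=u^{A^*}$, and $h=v-u$. Since $h$ has at most $2k$ nonzero entries and $C_{ii}=1$, (3) and (4) give

$$
\begin{aligned}
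\gamma\{f(v)-f(u)\}&=2\gamma\alpha^\top h-\gamma h^\top Ch\\
&\le2\gamma\alpha^\top h-\gamma^2\|h\|_2^2
=\sum_{i=1}^N\{f(u+\gamma h_ie_i)-f(u)\}.
\end{aligned} \tag{12}
$$

For $i\in A$, the move replaces $u_i$ by $(1-\gamma)u_i+\gamma v_i\ge0$. The new point is feasible for $A$, so the $i$th term is at most zero. For $i\notin A$, we have $h_i=v_i\ge0$, so the term is at most $r_i(A)$ by (5), and it is zero unless $i\in A^*$. Since $|A^*|\le k$, this proves (9).

Now take $\gamma=\gamma_{2k}$ and $\Delta_j=\Phi(A^*)-\Phi(A_j)$, keeping $A_{j+1}=A_j$ once the rule has stopped. The best move along the added coordinate is feasible for $A_{j+1}$, so (5) and then (9) give

$$
\Delta_j-\Delta_{j+1}\ge r_{(1)}(A_j)\ge\frac{\gamma}{k}\Delta_j,\qquad 0\le j<k. \tag{13}
$$

After a stop, the first inequality reads $0\ge0$. Hence $\Delta_k\le(1-\gamma/k)^k\Delta_0\le e^{-\gamma}\Phi(A^*)$, which is (8). □

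### A.2 Proof of Theorem 3.2

*Proof.* Each $p_i$ has an affine lower bound. Thus the upper semicontinuous function $F$ tends to $-\infty$ at infinity, and the maxima in (10) are attained. Choose $v$ with at most $k$ nonzero entries and $F(v)=\Psi^*$, and put $h=v-u$. The calculation in (12), with $\alpha=\zeta-Cu$, uses only the sparsity of $h$ and remains valid. Convexity gives

$$
\gamma\{p_i(u_i)-p_i(v_i)\}\le p_i(u_i)-p_i(u_i+\gamma h_i). \tag{14}
$$

Adding (14) over all $i$ to (12) yields

$$
\gamma\{\Psi^*-F(u)\}\le\sum_{i=1}^N\{F(u+\gamma h_ie_i)-F(u)\}. \tag{15}
$$

The $i$th term is at most $\rho_i(u)$ and is zero outside $A\cup\operatorname{supp}(v)$. This proves (11).

If $u$ maximizes $F$ on $A_j$, then $\rho_i(u)=0$ for $i\in A_j$. With $\gamma=\gamma_{2k}$ and the same convention after a stop, the greedy choice and (11) give

$$
\Psi(A_{j+1})-\Psi(A_j)\ge\max_i\rho_i(u)\ge\frac\gamma k\{\Psi^*-\Psi(A_j)\}. \tag{16}
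$$

Iterating $k$ times from $\Psi(\emptyset)=0$ proves the greedy guarantee. □
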